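\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\A}{{\mathcal A}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}
\title{Tight bounds on the duplication with transposition distance to the root}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A duplication with transposition turns a string $(abcd)$ into $(abcbd)$. For a fixed $q\ge2$, let $f(n)$ be the largest number of such operations needed to produce a $q$-ary string of length at most $n$ from a string with no repeated symbol. Polyanskii and Vorobyev determined $f(n)$ asymptotically up to a factor of two. We close this gap and find the second term as well: $n/f(n)=\log_q n+\log_q\log_q n+O(\log\log\log n)$. When a fixed fraction $\beta<(q-1)/q$ of each copy may be erroneous, we show that the corresponding maximum is asymptotic to $(1-H_q(\beta))n/\log_q n$, where $H_q$ is the $q$-ary entropy function. At the critical value $\beta=(q-1)/q$, which was left open, it has order $\log n$. These estimates also hold for almost all strings of length $n$.
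\end{abstract}

\section{Introduction}
One way in which a genome grows is by copying a segment and inserting the copy at a distant site. The simplest model of this mutation is duplication with transposition, in which the copy lands anywhere to the right of the original, as in $\underline{GA}TC\to\underline{GA}T\underline{GA}C$. The least number of duplications that explains a given sequence is a natural measure of its complexity.

This measure resembles the number of phrases in a dictionary compression scheme. The difference is that a copy may be inserted inside an earlier copy, or inside the segment from which an earlier copy was taken. A repeat used along the way therefore need not be visible in the final string. We determine how much this freedom is worth, both for the hardest strings and for typical ones.

\subsection{Related Work}
The distance to the root was studied by Alon, Bruck, Farnoud and Jain~\cite{alon} for binary tandem duplications, where the copy is adjacent to the original. They showed that its maximum is linear in the length. If a fraction $\beta$ of each copy may be erroneous, it stays linear for $\beta<1/2$ and is logarithmic for $\beta>1/2$.

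The closest work to ours is that of Polyanskii and Vorobyev~\cite{pv}, who allowed transposition and a $q$-ary alphabet. For the maximal distance $f(n)$ they proved
\begin{equation}\label{eq:old1}
\frac12-o(1)\le\frac{f(n)\log_q n}{n}\le1+o(1).
\end{equation}
For its approximate version $f_\beta(n)$ with $0<\beta<(q-1)/q$, they obtained
\begin{equation}\label{eq:old2}
\frac{1-H_q(\beta)}3-o(1)\le\frac{f_\beta(n)\log_q n}{n}\le R(q,\beta)+o(1).
\end{equation}
Here $R(q,\beta)$ is the optimal asymptotic rate of codes with relative distance $\beta$, which is at least $1-H_q(\beta)$ by the Gilbert--Varshamov bound. They also proved $f_\beta(n)=\Theta(\log n)$ for $\beta>(q-1)/q$ and asked what happens at $\beta=(q-1)/q$. We are not aware of any later improvement of these results.

For strings built by copying only to the right end, Lempel and Ziv~\cite{lz} showed that about $n/\log_q n$ phrases always suffice and are almost always necessary. Greedy parsing also approximates edit distances with block operations within a constant factor~\cite{ems,gss}. Such comparisons do not identify the constant in~\eqref{eq:old1}.

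Our lower bound is a counting argument, as are bounds in~\cite{alon,pv}. To sharpen it we put commuting operations into a canonical order, an idea used for graph grammars by Sleator, Tarjan and Thurston~\cite{stt}. Other borrowed tools are credited where they appear.

\subsection{Notation}
Fix $q\ge2$ and put $\A_q=\{0,\ldots,q-1\}$, $\theta=(q-1)/q$ and $[n]=\{1,\ldots,n\}$. For $v=(v_1,\ldots,v_n)$ we write $|v|=n$ and $v[i,j)=(v_i,\ldots,v_{j-1})$. The Hamming distance is $d_H$. The symbol $\log$ means $\log_q$, and
$$
H_q(x)=x\log(q-1)-x\log x-(1-x)\log(1-x).
$$
Throughout, $k$ stands for the real number $\log n$. Implied constants may depend on $q$ and $\beta$.

Let $0\le\beta<1$. A \emph{$\beta$-duplication} is an operation
$$
(abcd)\to(abc\hat bd),\quad |\hat b|=|b|\ge1,\quad d_H(b,\hat b)\le\beta|b|.
$$
Its inverse is a \emph{$\beta$-deduplication}. A \emph{root} is a non-empty string whose symbols are pairwise distinct. As in~\cite{pv}, $f_\beta(v)$ is the least number of $\beta$-duplications leading from a root to $v$, and
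$$
f_\beta(n)=\max_{1\le|v|\le n}f_\beta(v).
$$
We omit $\beta$ when it is zero. Any symbol other than the first occurrence of a letter can be removed by one deduplication, so $f_\beta(v)\le|v|$. A property holds for \emph{almost all} strings if it fails for only $o(q^n)$ strings in $\A_q^n$.

\subsection{Main Results}
Our main theorem improves both sides of~\eqref{eq:old1}: the lower bound in the leading term and the upper bound in the next one.
\begin{theorem}\label{th:exact}
For fixed $q\ge2$ and $n\to\infty$,
$$
f(n)=\frac{n}{\log_q n+\log_q\log_q n+O(\log\log\log n)}.
$$
The same estimate holds for $f(v)$ for almost all $v\in\A_q^n$.
\end{theorem}
For approximate duplication, we close the gap in~\eqref{eq:old2} and settle the critical case.
\begin{theorem}\label{th:approx}
Fix $q\ge2$ and $\beta\in(0,1)$. If $\beta<(q-1)/q$, then, as $n\to\infty$,
$$
f_\beta(n)=\frac{(1-H_q(\beta))\,n}{\log_q n+O(\log\log n)},
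$$
and the same estimate holds for $f_\beta(v)$ for almost all $v\in\A_q^n$. If $\beta\ge(q-1)/q$, then every $v\in\A_q^n$ satisfies
$$
\log_2(n/q)\le f_\beta(v)\le2304\,q^2\ln n.
$$
In particular, $f_{(q-1)/q}(n)=\Theta(\log n)$.
\end{theorem}

\subsection{Outline}
Section~\ref{sec:exact} proves Theorem~\ref{th:exact}. For the upper bound, we delete ordinary repeats so as to create much longer ones. For the lower bound, we count duplication histories after reordering their insertions. Section~\ref{sec:approx} proves Theorem~\ref{th:approx}. Its upper bounds use a covering argument below the critical value and a Plotkin-type lemma for substrings at that value. Section~\ref{sec:concl} lists the remaining questions.

\section{Proof of Theorem~\ref{th:exact}}\label{sec:exact}
We bound $f(n)$ from above in Section~\ref{sec:exactUp} and from below in Section~\ref{sec:exactLow}.

\subsection{Upper Bound on Exact Duplication Distance}\label{sec:exactUp}
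We shorten a string in rounds of several deduplications. Only the average length removed per step in a round matters.
\begin{lemma}\label{lem:rounds}
Let $\lambda(x)=c_1\log x+c_2\log\log x+c_3\log\log\log x$ with fixed real coefficients and $c_1>0$. Suppose that every sufficiently long string $v$ can be shortened by at least $\tau\lambda(|v|)$ symbols using $\tau$ successive $\beta$-deduplications, for some $\tau=\tau(v)\ge1$. Then $f_\beta(n)\le n/(\lambda(n)-O(1))$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:rounds}]
Let $n$ be large. For $\sqrt n\le N\le n$ we have $\lambda(N)\ge\lambda(n)/3$ and $\lambda(n)-\lambda(N)=O(\ln(n/N))$. Hence, for $1\le j\le N$,
$$
\frac1{\lambda(N)}\le\frac1{\lambda(n)}+\frac{O(\ln(n/j))}{\lambda(n)^2}.
$$
Apply rounds until the length falls below $\sqrt n$, and then remove symbols one at a time. A round going from length $N$ to length $N'$ is paid for by charging $1/\lambda(N)$ to each integer $j\in(N',N]$. Since $\sum_{j\le n}\ln(n/j)\le n$, the number of steps is at most $\sqrt n+n/\lambda(n)+O(n/\lambda(n)^2)$, which gives the claim.
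\end{proof}

Call an occurrence of a string in $v$ \emph{fresh} if no other occurrence of that string lies entirely to its left. An occurrence that is not fresh can be removed by one deduplication. The following count is taken from the proof of~\cite[Lemma~3]{pv}.
\begin{lemma}\label{lem:fresh}
For any $S\subseteq\A_q^m$, the strings of $S$ have at most $2|S|+2mq^{m/2}$ fresh occurrences in $v$ in total.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:fresh}]
All fresh occurrences of $b\in S$ overlap its leftmost occurrence, so they start within $m$ consecutive positions. If there are three of them, two start at some distance $p\le m/2$, and $b$ has period $p$. At most $\sum_{1\le p\le m/2}q^p\le2q^{m/2}$ strings of length $m$ have such a period.
\end{proof}

A string has at most $n$ substrings of each length, so the pigeonhole principle gives repeats only up to length about $k$. De Bruijn sequences show that longer ones need not exist. However, by deleting $s$ ordinary repeats from a short segment, we can produce roughly $nk^s$ candidate substrings. Many of these coincide at length about $k+s\log k$, so each preparatory step gains about $\log k$ symbols.
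\begin{lemma}\label{lem:gaps}
For large $n$, every $v\in\A_q^n$ can be shortened by at least $\tau(k+\log k-O(\log\log k))$ symbols using $\tau$ deduplications, for some $\tau\ge1$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:gaps}]
Set
\begin{gather*}
s=\lceil\log k\rceil,\quad \delta=2s,\quad h=\left\lfloor\frac{k}{s\delta}\right\rfloor,\\
g=\left\lfloor\log\frac n{24s}\right\rfloor,\quad
\ell=\left\lfloor\log\frac{nh^s}{k^2}\right\rfloor,\quad \Lambda=\ell+sg.
\end{gather*}
Then
\begin{equation}\label{eq:gl}
g=k-O(\log s),\quad \ell=k+s\log k-O(s\log s).
\end{equation}
For large $n$ we also have $g+\delta\ge k+\log k$, $\delta\le g$ and $sh\delta\le k\le\ell\le2k$. We may assume that every occurrence of length $g+\delta$ is fresh, since otherwise $\tau=1$ works.

Call a position $p\le n-g-\delta+1$ \emph{good} if the occurrence $v[p,p+g)$ is not fresh and
\begin{equation}\label{eq:good}
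v[p,p+\delta)\ne v[p+g,p+g+\delta),
\end{equation}
and \emph{bad} otherwise. If~\eqref{eq:good} fails, then $v[p,p+g+\delta)$ is determined by its first $g$ symbols, so it is a fresh occurrence of one of $q^g$ strings. Two applications of Lemma~\ref{lem:fresh} bound the number of bad positions by
$$
4q^g+4(g+\delta)q^{(g+\delta)/2}\le6q^g\le\frac n{4s}.
$$

A \emph{pattern} is a tuple $(p_0,j_1,\ldots,j_s)$ of integers with $1\le p_0\le n-\Lambda+1$ and $0\le j_i<h$. Its \emph{segment} is $v[p_0,p_0+\Lambda)$. As $s(g+h\delta)\le\Lambda$, the segment begins with $s$ consecutive zones of length $g+h\delta$. The $i$th zone contains the \emph{gap} $v[p_i,p_i+g)$, where
$$
p_i=p_0+(i-1)(g+h\delta)+j_i\delta,
$$
as well as the $\delta$ symbols after the gap. Deleting the $s$ gaps from the segment leaves a string of length $\ell$, which we call the \emph{residue}. A pattern is good if $p_1,\ldots,p_s$ are good. For fixed $j_1,\ldots,j_s$, each $i$ rules out at most $n/(4s)$ values of $p_0$. Thus the number of good patterns is at least
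$$
(n-\Lambda-n/4)h^s\ge nh^s/2\ge k^2q^\ell/2.
$$

Distinct good patterns with the same $p_0$ have distinct residues. Indeed, suppose that their $i$th indices are $j_i<j_i'$, and let $p_i$ refer to the first pattern. The $i$th zone contributes $h\delta$ symbols to both residues, in the same place. Among them, the $\delta$ symbols that follow the first $j_i\delta$ form $v[p_i+g,p_i+g+\delta)$ in the first residue and $v[p_i,p_i+\delta)$ in the second. These differ by~\eqref{eq:good}.

Consequently, some string is the residue of at least $k^2/2$ good patterns with different values of $p_0$. Sort them by $p_0$ and keep every $\Lambda$th one. Since $\Lambda=O(sk)$, we can select in this way $s$ good patterns with disjoint segments and a common residue.

Delete their $s^2$ gaps from right to left. Each deletion is a deduplication, because the gap is not fresh and everything to its left is still intact. The string now contains $s$ disjoint copies of the residue, and $s-1$ further deduplications remove all but the leftmost. We have used $\tau=s^2+s-1$ steps. By~\eqref{eq:gl} and $\log k\le s$, the number of removed symbols is
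\begin{align*}
s^2g+(s-1)\ell&=\tau k+(s^2-s)\log k-O(s^2\log s)\\
&=\tau\bigl(k+\log k-O(\log s)\bigr).\qedhere
\end{align*}
\end{proof}
Lemmas~\ref{lem:rounds} and~\ref{lem:gaps} together give
\begin{corollary}\label{cor:exactUp}
There is a constant $C=C(q)$ such that, for large $n$,
$$
f(n)\le\frac n{k+\log k-C\log\log k}.
$$
\end{corollary}

\subsection{Lower Bound on Exact Duplication Distance}\label{sec:exactLow}
A duplication is specified by a source and an insertion point. Allowing $n$ choices for each loses a factor of two in the bound. We show that, after reordering, insertion points are much cheaper to describe.

A \emph{schedule} of length $t$ is a chain $P_0\subsetneq\cdots\subsetneq P_t=[n]$ with $1\le|P_0|\le q$ in which each \emph{block} $B_i=P_i\setminus P_{i-1}$ consists of consecutive elements of $P_i$. Any sequence of $t$ duplications, exact or approximate, from a root to $v\in\A_q^n$ defines a schedule: $P_i$ is the set of final positions of the symbols present after step $i$.

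Let $\ell_i=|B_i|$, and let $p_i$ be the number of elements of $P_i$ preceding $B_i$. Fix an integer $m\ge1$. A \emph{window} is a non-empty set of at most $m$ consecutive elements of some $P_i$. The schedule is \emph{ordered} if $p_{i+1}>p_i-m$ for $1\le i<t$.
\begin{lemma}\label{lem:schedule}
Schedules of length $t$ have the following properties.
\begin{enumerate}
\item Every schedule has the same set of blocks and the same set of windows as some ordered schedule.
\item A schedule has at most $n+tm$ windows of each size.
\item At most $\binom{n+tm}{t}$ ordered schedules have a given sequence $(\ell_1,\ldots,\ell_t)$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:schedule}]
1) Suppose that $p_{i+1}\le p_i-m$. Listing elements in increasing order, we can write
$$
P_{i+1}=XB_{i+1}YB_iZ,\quad |Y|=p_i-p_{i+1}\ge m.
$$
Replacing $P_i=XYB_iZ$ by $P_i'=XB_{i+1}YZ$ gives a schedule with the same blocks. Since $|Y|\ge m$, every window of $P_i$ lies in $XY$ or in $YB_iZ$, and every window of $P_i'$ lies in $XB_{i+1}Y$ or in $YZ$. In each case it is also a window of $P_{i-1}=XYZ$ or of $P_{i+1}$. So the set of windows is unchanged. The replacement decreases $(p_1,\ldots,p_t)$ lexicographically, and hence finitely many replacements produce an ordered schedule.

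2) The set $P_t$ has at most $n$ windows of a given size. A window of $P_{i-1}$ that is not a window of $P_i$ must straddle the place where $B_i$ is inserted. There are fewer than $m$ such windows of that size.

3) The pairs $(p_i,\ell_i)$ determine $P_{t-1},\ldots,P_0$ in turn. In an ordered schedule, the numbers $p_i+im$ form a strictly increasing sequence in $[n+tm]$.
\end{proof}
The ordered schedule need not come from a valid sequence of duplications. This does no harm, because the next proof uses only its blocks and windows. We allow $\beta>0$ here for later use.
\begin{lemma}\label{lem:count}
Fix $\beta\in[0,1)$ and $\rho\in(0,1]$. Suppose that, for every $\ell$, a Hamming ball of radius $\beta\ell$ in $\A_q^\ell$ has at most $q^{(1-\rho)\ell}$ elements. Then there is $C=C(q,\rho)$ such that almost all $v\in\A_q^n$ satisfy
$$
f_\beta(v)>\frac{\rho n}{k+\log k+C\log\log k}.
$$
\end{lemma}
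\begin{proof}[Proof of Lemma~\ref{lem:count}]
Put $w=\log k$ and
\begin{gather*}
T=\left\lfloor\frac{\rho n}{k+w+C\log w}\right\rfloor,\quad
m=\left\lceil\frac{2kw}\rho\right\rceil,\\
N=\lceil3nw\rceil,\quad \kappa=\frac{\log N}\rho,\quad
\sigma=\rho\Bigl(1-\frac3w\Bigr),
\end{gather*}
where $C>0$ will be chosen below. Implied constants in this proof depend only on $q$ and $\rho$. For large $n$,
$$
\frac{\rho n}{2k}\le T\le\frac{\rho n}k,\quad n+Tm\le N,\quad \log N\le\frac{\rho m}w.
$$

Fix a schedule of length $t\le T$. Cut each block $B$, from left to right, into $\lceil|B|/m\rceil$ pieces of size $m$, the last possibly smaller. An \emph{assignment} for $B$ maps each piece, preserving order, onto a window lying entirely to the left of $B$. We say that $v$ \emph{fits} $B$ if there is an assignment $\pi$ with $v_x\ne v_{\pi(x)}$ for at most $\beta|B|$ positions $x\in B$.

If $f_\beta(v)\le T$, then $v$ fits every block in the schedule of a shortest derivation, since the source of $B_i$ consists of consecutive elements of $P_{i-1}$ to the left of $B_i$. By Lemma~\ref{lem:schedule}, $v$ also fits every block of some ordered schedule of length at most $T$.

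Now let $v$ be uniformly random and define
$$
\phi(\ell)=\min\{1,\;N^{\lceil\ell/m\rceil}q^{-\rho\ell}\}.
$$
We claim that $v$ fits all blocks of a fixed schedule with probability at most $\prod_i\phi(\ell_i)$. Consider only the blocks with $\phi(\ell_i)<1$, and fix an assignment for each. Since $\pi(x)<x$, revealing $v$ from left to right shows that the differences $v_x-v_{\pi(x)}\bmod q$, over all $x$ in these blocks, are independent and uniform. Thus the assignments succeed independently, each with probability at most $q^{-\rho\ell_i}$. By Lemma~\ref{lem:schedule}, $B_i$ has at most $N^{\lceil\ell_i/m\rceil}$ assignments, and the union bound proves the claim.

To sum over the block lengths, we estimate
$$
Q=\sum_{\ell\ge1}q^{\sigma\ell}\phi(\ell).
$$
For $\ell>m$ we have $N^{\lceil\ell/m\rceil}\le N^{2\ell/m}\le q^{2\rho\ell/w}$. Together with $N=q^{\rho\kappa}$, this gives
$$
q^{\sigma\ell}\phi(\ell)\le
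\begin{cases}
q^{\sigma\ell}&\text{if }\ell\le\kappa,\\
q^{\sigma\kappa}q^{-3\rho(\ell-\kappa)/w}&\text{if }\kappa<\ell\le m,\\
q^{-\rho\ell/w}&\text{if }\ell>m.
\end{cases}
$$
Summing three geometric series, we get $Q=O(wq^{\sigma\kappa})$. Also $Q\ge1$, because $\phi(1)=1$.

Every schedule has $\sum_i\ell_i\ge n-q$, and therefore
$$
\prod_i\phi(\ell_i)\le q^{-\sigma(n-q)}\prod_iq^{\sigma\ell_i}\phi(\ell_i).
$$
Summing over ordered schedules with Lemma~\ref{lem:schedule} yields
\begin{align}
\Pr\{f_\beta(v)\le T\}&\le q^{-\sigma(n-q)}\sum_{t\le T}\binom NtQ^t\notag\\
&\le q^{-\sigma(n-q)}(eNQ/T)^T.\label{eq:union}
\end{align}
We have $N/T=O(kw)$, $\rho\kappa=k+O(\log w)$ and $\rho w/\sigma=w+O(1)$. Hence
\begin{align*}
\log(eNQ/T)&\le\sigma\kappa+w+O(\log w)\\
&\le\frac\sigma\rho\,(k+w+C_0\log w)
\end{align*}
for some $C_0=C_0(q,\rho)>0$. Take $C=C_0+1$. The logarithm of~\eqref{eq:union} is then at most
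$$
\sigma\Bigl(q-\frac{n\log w}{k+w+C\log w}\Bigr),
$$
which tends to $-\infty$.
\end{proof}
For $\beta=0$ we may take $\rho=1$, and we obtain
\begin{corollary}\label{cor:exactLow}
There is a constant $C=C(q)$ such that, for almost all $v\in\A_q^n$,
$$
f(n)\ge f(v)>\frac n{k+\log k+C\log\log k}.
$$
\end{corollary}
Corollaries~\ref{cor:exactUp} and~\ref{cor:exactLow} prove Theorem~\ref{th:exact}.

\section{Proof of Theorem~\ref{th:approx}}\label{sec:approx}
The upper bounds are proved in Section~\ref{sec:approxUp} and the lower bounds in Section~\ref{sec:approxLow}. For $0<\beta<\theta$ we put $\rho=1-H_q(\beta)>0$. We use the standard estimates~\cite[Ch.~4]{roth} for the size $V(\ell,j)$ of a Hamming ball of integer radius $j\le\theta\ell$ in $\A_q^\ell$:
\begin{equation}\label{eq:ball}
\frac{q^{\ell H_q(j/\ell)}}{\ell+1}\le V(\ell,j)\le q^{\ell H_q(j/\ell)}.
\end{equation}

\subsection{Upper Bounds on Approximate Duplication Distance}\label{sec:approxUp}
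The upper bound in~\eqref{eq:old2} comes from finding two close substrings, which is a packing problem. We instead find one string that is close to many substrings, by the usual random covering argument. This string need not occur in $v$, so we create it by deleting single symbols.
\begin{lemma}\label{lem:cover}
Fix $0<\beta<\theta$. For large $n$, every $v\in\A_q^n$ can be shortened by at least $\tau(k-6\log k)/\rho$ symbols using $\tau$ successive $\beta$-deduplications, for some $\tau\ge1$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $\ell=\lfloor(k-5\log k)/\rho\rfloor$. Cut a prefix of $v$ into $\lfloor n/(2^q\ell^2)\rfloor$ groups, each made of $2^q\ell$ consecutive chunks of length $\ell$. The \emph{type} of a chunk is the set of letters it contains. Label each group with a type shared by at least $\ell$ of its chunks.

Some label $S$ is carried by at least a $2^{-q}$ fraction of the groups. Among the first $q+1$ groups with this label, choose one, $D$, that does not contain the first occurrence in $v$ of any letter. There are $\Omega(n/k)$ chunks of type $S$ to the right of $D$.

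For $j=\lfloor\beta\ell\rfloor$ we have $\ell H_q(j/\ell)=\ell H_q(\beta)-O(1)$. By~\eqref{eq:ball}, a uniformly random $z\in\A_q^\ell$ lies within distance $\beta\ell$ of a given chunk with probability
$$
\Omega(q^{-\rho\ell}/\ell)=\Omega(k^4/n).
$$
So some $z$ is within distance $\beta\ell$ of $r=\Omega(k^3)$ chunks of type $S$ to the right of $D$. Replacing the letters of $z$ outside $S$ by a letter of $S$ increases none of these distances. We may thus assume $z\in S^\ell$.

The string $z$ is a subsequence of $D$: take $z_i$ from the $i$th chunk of type $S$ in $D$. Remove the other symbols of $D$ one at a time, which is allowed by the choice of $D$. Now $z$ is a substring, and each of the $r$ chunks can be removed by one $\beta$-deduplication. We have removed at least $r\ell$ symbols in $\tau\le r+2^q\ell^2$ steps, and for large $n$,
$$
\frac{r\ell}\tau\ge\ell-\frac{2^q\ell^3}r=\ell-O(1)\ge\frac{k-6\log k}\rho.
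$$
This proves the lemma.
\end{proof}
By Lemma~\ref{lem:rounds}, we arrive at
\begin{corollary}\label{cor:approxUp}
For fixed $0<\beta<\theta$ and $n\to\infty$,
$$
f_\beta(n)\le\frac{(1-H_q(\beta))\,n}{k-6\log k-O(1)}.
$$
\end{corollary}

We turn to $\beta\ge\theta$. For $\beta>\theta$, the proof in~\cite{pv} cuts the string into a bounded number of parts and applies the Plotkin bound. This fails at $\beta=\theta$, since codes with relative distance greater than $\theta$ can be arbitrarily large. We keep the vector representation behind the Plotkin bound, but average over the relative shifts and the endpoints of the substrings.
\begin{lemma}\label{lem:critical}
Let $m\ge1$ be an integer and $|v|\ge1152q^2m$. Then $v=(abc\hat bd)$ with $|b|=|\hat b|\ge m$ and $d_H(b,\hat b)<\theta|b|$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:critical}]
Represent a letter $\alpha$ by the vector $\xi_\alpha\in\mathbb R^q$ obtained by subtracting $(1/q,\ldots,1/q)$ from the $\alpha$th standard basis vector. For strings of equal length,
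\begin{equation}\label{eq:inner}
\sum_i\langle\xi_{b_i},\xi_{\hat b_i}\rangle=\theta|b|-d_H(b,\hat b).
\end{equation}
We need two disjoint substrings of length at least $m$ for which this sum is positive. This goal is invariant under reversing $v$.

Put $L=16qm$ and take $8q$ disjoint substrings of length $9L$, called \emph{parts}. Consider one part, and let $X_0=0,X_1,\ldots,X_{9L}$ be the prefix sums of its vectors. Let
$$
\mu=\max_{i,j}\|X_i-X_j\|=\|X_{i_1}-X_{i_2}\|>0.
$$
Every sum of consecutive vectors in the part has norm at most $\mu$. One of the integer intervals $[0,3L)$, $[3L,6L)$, $[6L,9L)$ contains neither $i_1$ nor $i_2$. Let $U$ be its middle third, and let $\bar X$ be the mean of $X_u$ over $u\in U$. By the triangle inequality, $\|\bar X-X_i\|\ge\mu/2$ for some $i\in\{i_1,i_2\}$.

Consider the $L$ substrings lying between the cut point $i$ and the cut points $u\in U$. They share their left endpoint or their right endpoint. Their lengths are $L$ consecutive integers greater than $L$. The mean $W=\pm(\bar X-X_i)$ of their vector sums satisfies $\|W\|\ge\mu/2$. After reversing $v$ if necessary, we can choose $K=4q$ parts in which the shared endpoint is the left one.

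Next we find two of these parts with positively correlated means, using the degree-two case of the bound of Delsarte, Goethals and Seidel~\cite{dgs}. Let $(\gamma_{ij})$ be the Gram matrix of the $K$ unit vectors $W/\|W\|$. It is positive semidefinite, with trace $K$ and rank at most $q$. Hence $\sum\gamma_{ij}\ge0$ and $\sum\gamma_{ij}^2\ge K^2/q$. If all its off-diagonal entries were at most $\epsilon=1/(2q)$, we would get
$$
2K>\sum_{i,j}(\gamma_{ij}+1)(\gamma_{ij}-\epsilon)\ge\frac{K^2}q-\epsilon K^2=2K,
$$
which is absurd. So there are two parts, with parameters $(\mu,W)$ and $(\mu',W')$, such that
\begin{equation}\label{eq:corr}
\langle W,W'\rangle>\frac{\mu\mu'}{8q}.
\end{equation}

Let $x_1,x_2,\ldots$ and $y_1,y_2,\ldots$ be the vectors of these two parts, read from the shared left endpoints. Choose $u$ and $u'$ independently and uniformly from their respective sets of $L$ lengths. Then
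\begin{equation}\label{eq:rect}
\langle W,W'\rangle=\mathbb E\sum_{i=1}^u\sum_{j=1}^{u'}\langle x_i,y_j\rangle.
\end{equation}
Split the rectangle $[u]\times[u']$ into diagonals on which $j-i$ is constant. Since $u,u'>m$, the diagonals with fewer than $m$ cells form two disjoint corner triangles, given by $j-i>u'-m$ and $i-j>u-m$. The first triangle contributes
$$
\sum_{r=1}^{m-1}\langle x_1+\cdots+x_r,\;y_{u'-m+1+r}\rangle.
$$
For each $r$, the vector $\mathbb E\,y_{u'-m+1+r}$ is the mean of $L$ consecutive vectors of the second part, so its norm is at most $\mu'/L$. The expected contribution of this triangle is therefore at most $m\mu\mu'/L$. The same bound holds for the other triangle.

Together, the triangles contribute at most $2m\mu\mu'/L=\mu\mu'/(8q)$ to~\eqref{eq:rect}. By~\eqref{eq:corr}, for some $u$ and $u'$ a diagonal with at least $m$ cells has a positive sum. It pairs two substrings from different parts, and~\eqref{eq:inner} finishes the proof.
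\end{proof}
Let $\beta\ge\theta$. By Lemma~\ref{lem:critical}, or by removing a single symbol, one step shortens any non-root string of length $N$ by at least
$$
\max\Bigl\{1,\Bigl\lfloor\frac N{1152q^2}\Bigr\rfloor\Bigr\}\ge\frac N{2304q^2}.
$$
After $t$ such steps, a string of length $n$ has length between $1$ and $n\exp(-t/(2304q^2))$. This gives
\begin{corollary}\label{cor:critical}
If $\theta\le\beta<1$, then $f_\beta(n)\le2304q^2\ln n$ for all $n\ge1$.
\end{corollary}

\subsection{Lower Bounds on Approximate Duplication Distance}\label{sec:approxLow}
Let $0<\beta<\theta$. Since $H_q$ increases on $[0,\theta]$, the upper estimate in~\eqref{eq:ball} shows that Lemma~\ref{lem:count} applies with $\rho=1-H_q(\beta)$. We obtain
\begin{corollary}\label{cor:approxLow}
For fixed $0<\beta<\theta$, there is $C=C(q,\beta)$ such that, for almost all $v\in\A_q^n$,
$$
f_\beta(n)\ge f_\beta(v)>\frac{(1-H_q(\beta))\,n}{k+\log k+C\log\log k}.
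$$
\end{corollary}
For $\beta\ge\theta$ we use an observation from~\cite{pv}. A root has at most $q$ symbols and a step at most doubles the length, so $f_\beta(v)\ge\log_2(|v|/q)$. With Corollaries~\ref{cor:approxUp}, \ref{cor:critical} and~\ref{cor:approxLow}, this proves Theorem~\ref{th:approx}.

\section{Conclusion}\label{sec:concl}
Over a fixed alphabet, an optimal derivation by exact duplications adds $\log_q n+\log_q\log_q n+O(\log\log\log n)$ symbols per step on average, both for the hardest strings and for typical ones. With a fixed error fraction $\beta<(q-1)/q$, the leading constant of the distance is $1-H_q(\beta)$. The critical value $\beta=(q-1)/q$ belongs to the logarithmic regime.

Three quantities remain undetermined: the third term in Theorem~\ref{th:exact}, the second term of $f_\beta(n)$ for $0<\beta<(q-1)/q$, and the constant in front of $\log n$ for $(q-1)/q\le\beta<1$.

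\begin{thebibliography}{9}
\bibitem{alon}
N.~Alon, J.~Bruck, F.~Farnoud, and S.~Jain, ``Duplication distance to the root for binary sequences,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~12, pp.~7793--7803, 2017.

\bibitem{pv}
N.~Polyanskii and I.~Vorobyev, ``Duplication with transposition distance to the root for $q$-ary strings,'' arXiv:2001.06242, 2020.

\bibitem{lz}
A.~Lempel and J.~Ziv, ``On the complexity of finite sequences,'' \emph{IEEE Trans. Inf. Theory}, vol.~22, no.~1, pp.~75--81, 1976.

\bibitem{ems}
F.~Erg\"un, S.~Muthukrishnan, and S.~C. Sahinalp, ``Comparing sequences with segment rearrangements,'' in \emph{Proc. FSTTCS}, 2003.

\bibitem{gss}
M.~Gonen, D.~Shapira, and J.~A. Storer, ``Edit distance with multiple block operations,'' \emph{Comput. J.}, vol.~62, no.~5, pp.~657--669, 2019.

\bibitem{stt}
D.~D. Sleator, R.~E. Tarjan, and W.~P. Thurston, ``Short encodings of evolving structures,'' \emph{SIAM J. Discrete Math.}, vol.~5, no.~3, pp.~428--450, 1992.

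\bibitem{roth}
R.~M. Roth, \emph{Introduction to Coding Theory}. Cambridge University Press, 2006.

\bibitem{dgs}
P.~Delsarte, J.~M. Goethals, and J.~J. Seidel, ``Spherical codes and designs,'' \emph{Geom. Dedicata}, vol.~6, pp.~363--388, 1977.
\end{thebibliography}
\end{document}
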